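\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\amax}{a_{\max}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A Short Convergence Proof for Initialization-free\\
Distributed Network Size Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Lee, Kim, Lee, and Shim on decentralized network size estimation. The theorem concerns agents with distinct positive integer identifiers on a fixed, undirected, connected graph. It states that their algorithm yields the number $N$ of agents in finite time from every initial condition. Our proof consists of a standard energy inequality and one inequality obtained by adding rows of the Laplacian matrix. The latter gives both the convergence rate and the steady-state error, so no bound on the algebraic connectivity is needed. Under the same assumptions, the rate improves from $1/(4N)$ to $1/(N+1/8)$ and the error bound from $\sqrt2/4$ to $1/8$.
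\end{abstract}

\section{Introduction}\label{sec:intro}
Many distributed algorithms have parameters that depend on the number $N$ of participating agents, although no agent can observe this number directly. Lee, Kim, Lee, and Shim \cite{source} designed an estimator of $N$ that needs no global information, no designated agent, and no particular initial condition. It has two stages. The first finds the largest identifier in the network. The second makes the owner of that identifier the leader, and runs a linear counting dynamics whose coupling gain is the cube of that identifier.

The main result \cite[Theorem 2]{source} assumes an undirected connected graph and distinct positive integer identifiers. It states that the estimate $x_i$ of each agent satisfies
\begin{align*}
|x_i(t)-N|<ce^{-\frac{t}{4N}}+\frac{\sqrt2}{4},\quad \forall t\ge0,
\end{align*}
for some $c>0$ that may depend on the initial condition. Rounding therefore gives $N$ after a finite time.

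The proof in \cite{source} has three parts. The first stage is analyzed in the eigenvector coordinates of the Laplacian, using a factorization lemma for the nonlinearity and a Lyapunov function with a cross term. The limit of the second stage is analyzed using Mohar's bound on the algebraic connectivity \cite{mohar}, an eigenvalue lemma from \cite{lee18}, and a separate estimate of the equilibrium. The stages are then joined by a perturbation argument, which uses another Lyapunov function and the Anderson--Morley bound \cite{anderson}.

The aim of this paper is to derive the theorem, with better constants, from just two facts:
\begin{itemize}
\item[(P1)] (Energy inequality) In the first stage, the squared distance to an equilibrium decreases at least as fast as the squared error of the identifier estimates from their equilibrium value.
\item[(P2)] (Cut inequality) Let $\dot x=1_N-Mx$ be the second stage after the leader has been elected. If $My=f$, then every entry of $y$ is within $\frac18\max_j|f_j|$ of $\sum_jf_j$.
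\end{itemize}

Fact (P2) is the main simplification. It is proved by sorting the entries of $y$ and adding the equations of the largest ones. Taking $f=1_N$ locates the equilibrium, and taking $y$ to be an eigenvector gives the rate. Fact (P1) gives convergence of the first stage without a rate. That is enough, because the rounded output of this stage becomes exactly constant, and whatever happens earlier affects only $c$. None of the auxiliary results listed above is used.

\subsection{Literature Survey}
The linear counting dynamics comes from \cite{lee18}, and it is treated within the general theory of blended dynamics in \cite{leeshim}. A variant with proportional-integral coupling appears in \cite{kim}, and a discrete-time variant in \cite{heo}. These estimators rely on an agent designated in advance. For the two-stage algorithm, the only earlier proof we know is that of \cite{source}. The algorithm, the theorem, and the plan of analyzing one stage after the other all belong to that paper. So do the interval containing the equilibrium of the first stage, and the observation that the sum of all rows of $M$ determines the leader's entry.

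The techniques we use are classical. The squared distance to a saddle point is the usual Lyapunov function for primal-dual flows \cite{arrow}, and the first stage is such a flow, of the type introduced in \cite{wang}. We pass from square integrability to convergence by Tao's one-line substitute for Barbalat's lemma \cite{tao}.

Sorting the states and examining the edges across each gap is a familiar device in the study of averaging algorithms \cite{nedic}. In electrical terms, the sum we take is Kirchhoff's current law for a cut. For related estimates on grounded Laplacians, see the eigenvalue bounds of \cite{pirani} and the bounds on the inverse applied to $1_N$ in \cite[Lemma A.1]{johnston}. Our contribution is to show that (P1) and the single estimate (P2) suffice for the whole theorem.

\subsection{Notation and Preliminaries}
We write $1_N$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $|\cdot|_\infty$ for the maximum norm. The integer nearest to $s$ is $\lceil s\rfloor$, with ties broken by any fixed rule.

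Let $\mathcal G$ be an unweighted undirected graph on $\cN:=\{1,\dots,N\}$, and let $\cN_i$ be the set of neighbors of $i$. Its Laplacian is the symmetric matrix $\cL$ given by
\begin{align*}
(\cL y)_i=\sum_{j\in\cN_i}(y_i-y_j).
\end{align*}
The form $y^T\cL y$ is the sum of $(y_i-y_j)^2$ over the edges, so $\cL$ is positive semi-definite. If $\mathcal G$ is connected, this form vanishes only on multiples of $1_N$. The range of $\cL$ then consists of all vectors whose entries sum to zero.

\subsection{Organization}
Section \ref{sec:main} recalls the algorithm and deduces the main theorem from two auxiliary results, which are proved in Appendices A and B. Section \ref{sec:example} examines the sharpness of the constants, and Section \ref{sec:conclusion} concludes. Appendix C is a supplement that the main theorem does not use.

\section{Distributed Algorithm for\\ Network Size Estimation}\label{sec:main}
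We work on a fixed communication graph $\mathcal G$, under the hypotheses of \cite{source}.

\begin{asm}\label{asm:graph}
$\mathcal G$ is a connected undirected graph.
\end{asm}
\begin{asm}\label{asm:id}
The identifiers $a_1,\dots,a_N$ of the agents are distinct positive integers.
\end{asm}

By Assumption \ref{asm:id}, the value $\amax:=\max_ia_i$ is held by exactly one agent $l$, and
\begin{align}\label{eq:amax}
\amax\ge N.
\end{align}

\subsection{The Algorithm}
Algorithm \ref{algo} is the estimator of \cite{source}, written with the functions
\begin{align}\label{eq:F}
F_i(s):=s-4a_i^2\max\{a_i-s,0\}.
\end{align}

\begin{algorithm}
\caption{Dynamics of agent $i$, from \cite{source}}\label{algo}
{\bf Preset:} common gain $\gamma>0$, identifier $a_i$

{\bf Initialization:} arbitrary $z_i(0),\mu_i(0),x_i(0)\in\R$

{\bf Largest identifier:} $u_i:=\lceil z_i\rfloor$, where
\begin{align}\label{eq:z}
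\begin{split}
\dot z_i&=-F_i(z_i)-\gamma(\cL z)_i-\gamma(\cL\mu)_i\\
\dot\mu_i&=\gamma(\cL z)_i
\end{split}
\end{align}
{\bf Network size:}
\begin{align}\label{eq:x}
\dot x_i=1-I_{a_i}(u_i)\,x_i-u_i^3\,(\cL x)_i
\end{align}
where $I_{a_i}(u_i)$ is $1$ if $u_i=a_i$ and $0$ otherwise

{\bf Output:} $\lceil x_i\rfloor$
\end{algorithm}

The vector field of \eqref{eq:z} is globally Lipschitz, so its solution exists for all $t\ge0$. Each $u_i$ is then measurable and locally bounded. Thus \eqref{eq:x} is a linear system with measurable, locally bounded coefficients, and it has a unique locally absolutely continuous solution on $[0,\infty)$. This holds whatever the signs of the $u_i$.

\subsection{Analysis and Main Result}
All we need from the first stage is that it settles. Appendix A proves this by the energy inequality (P1).

\begin{thm}\label{thm:id}
Let Assumptions \ref{asm:graph} and \ref{asm:id} hold and let $\gamma>0$. For every solution of \eqref{eq:z}, there is $T_1\ge0$ such that $u_i(t)=\amax$ for all $t\ge T_1$ and $i\in\cN$.
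\end{thm}

Let $J$ be the $N\times N$ matrix whose only nonzero entry is $J_{ll}=1$. By Theorem \ref{thm:id}, for $t\ge T_1$ the system \eqref{eq:x} reads
\begin{align}\label{eq:lti}
\dot x=1_N-Mx,\qquad M:=J+\amax^3\cL.
\end{align}
All we need about $M$ follows from the cut inequality, which is proved in Appendix B.

\begin{lem}\label{lem:cut}
Let Assumption \ref{asm:graph} hold and let $k>0$. If $y,f\in\R^N$ satisfy $(J+k\cL)y=f$, then
\begin{align}\label{eq:cut}
|y_i-1_N^Tf|\le\frac{N(N-1)}{2k}\,|f|_\infty,\quad\forall i\in\cN.
\end{align}
\end{lem}

We can now prove the main result. Conclusions \eqref{eq:orig1} and \eqref{eq:orig2} are those of \cite[Theorem 2]{source}, and \eqref{eq:strong} strengthens them.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asm:graph} and \ref{asm:id} hold and let $\gamma>0$. Then \eqref{eq:lti} has a unique equilibrium $x^*$, and for every initial condition of Algorithm \ref{algo} there is $c>0$ such that
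\begin{align}\label{eq:strong}
|x(t)-x^*|\le ce^{-\frac{t}{N+1/8}},\qquad |x_i^*-N|\le\frac18
\end{align}
for all $t\ge0$ and $i\in\cN$. With the same $c$, every agent satisfies
\begin{align}
&|x_i(t)-N|<ce^{-\frac{t}{4N}}+\frac{\sqrt2}{4},\quad\forall t\ge0,\label{eq:orig1}\\
&\lceil x_i(t)\rfloor=N,\quad\forall t\ge T_2:=4N\ln\Big(\frac{4c}{2-\sqrt2}\Big).\label{eq:orig2}
\end{align}
\end{thm}

\begin{proof}
Take $k=\amax^3$ in Lemma \ref{lem:cut}. By \eqref{eq:amax} and $(N-2)^2\ge0$, the constant in \eqref{eq:cut} is at most $(N-1)/(2N^2)\le1/8$.

The matrix $M$ is symmetric and positive semi-definite. Let $My=\lambda y$ with $|y|_\infty=1$. Applying \eqref{eq:cut} with $f=\lambda y$, at an index where $|y_i|=1$, gives
\begin{align*}
1\le\lambda|1_N^Ty|+\lambda/8\le(N+1/8)\lambda.
\end{align*}
So every eigenvalue of $M$ is at least $\rho:=1/(N+1/8)$. In particular, $x^*:=M^{-1}1_N$ is the unique equilibrium. Applying \eqref{eq:cut} with $f=1_N$ gives $|x_i^*-N|\le1/8$.

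For $t\ge T_1$, we have $x(t)-x^*=e^{-M(t-T_1)}(x(T_1)-x^*)$ by \eqref{eq:lti}. Hence, on $[T_1,\infty)$, the continuous function $e^{\rho t}|x(t)-x^*|$ does not exceed its value at $T_1$. Therefore \eqref{eq:strong} holds with
\begin{align}\label{eq:c}
c:=1+\max_{0\le t\le T_1}e^{\rho t}|x(t)-x^*|.
\end{align}

Since $\rho\ge1/(4N)$ and $1/8<\sqrt2/4$, the triangle inequality gives \eqref{eq:orig1}. Finally, $T_2>0$ because $c\ge1$, and the right-hand side of \eqref{eq:orig1} is at most $1/2$ for $t\ge T_2$. This gives \eqref{eq:orig2}.
\end{proof}

\begin{rem}\label{rem:explicit}
The statement of \cite[Theorem 2]{source} requires no formula for $T_1$ or $c$, but the proof there does provide such formulas. For readers who want them, Appendix C recovers the first-stage rate of \cite[Theorem 1]{source} and explicit bounds on $T_1$ and $c$.
\end{rem}

\section{Example}\label{sec:example}
Consider the path with edges $\{i,i+1\}$ and identifiers $a_i=i$, so that $l=N$. Substitution shows that the solution of $(J+k\cL)y=1_N$ is
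\begin{align*}
y_i=N+\frac{N(N-1)-i(i-1)}{2k}.
\end{align*}
Agent $1$ therefore attains equality in \eqref{eq:cut}, for every $N$ and $k$. When $N=2$, Algorithm \ref{algo} uses $k=8$ and $x_1^*=2+1/8$. So no smaller absolute constant can replace the error bound $1/8$ in \eqref{eq:strong}.

The rate is also close to the true one. On any graph we have $1_N^TM1_N=1$, so under Assumptions \ref{asm:graph} and \ref{asm:id},
\begin{align*}
\frac{1}{N+1/8}\le\lambda_{\min}(M)\le\frac1N.
\end{align*}

\section{Conclusion}\label{sec:conclusion}
For connected undirected networks with distinct positive integer identifiers, we have derived the convergence theorem of \cite{source} from an energy inequality and a cut inequality. The first shows that the leader and the gain eventually stop changing. The second controls both the equilibrium and the slowest mode of the resulting linear system, and it improves both constants of the theorem.

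\appendix

\subsection{Proof of Theorem \ref{thm:id}}
By \eqref{eq:amax} and \eqref{eq:F}, the continuous function $g:=\sum_iF_i$ satisfies $g(\amax)=N\amax>0$ and
\begin{align*}
g(\amax-\tfrac14)\le N(\amax-\tfrac14)-\amax^2<0.
\end{align*}
It therefore has a zero $r\in(\amax-\frac14,\amax)$. Write $F(z):=(F_i(z_i))_{i\in\cN}$. The entries of $F(r1_N)$ sum to zero, so $\gamma\cL\mu^*=-F(r1_N)$ for some $\mu^*\in\R^N$.

Put $v:=z-r1_N$, $w:=\mu-\mu^*$, and $d:=F(z)-F(r1_N)$. Then \eqref{eq:z} becomes
\begin{align}\label{eq:err}
\dot v=-d-\gamma\cL v-\gamma\cL w,\qquad\dot w=\gamma\cL v.
\end{align}
Each $F_i(s)-s$ is nondecreasing, so $v^Td\ge|v|^2$. In the derivative of $V:=\frac12(|v|^2+|w|^2)$, the terms containing $w$ cancel, leaving
\begin{align}\label{eq:energy}
\dot V=-v^Td-\gamma v^T\cL v\le-|v|^2.
\end{align}
Hence $\int_0^\infty|v|^2dt\le V(0)$. Also $v$ and $w$ are bounded, and so is $\dot v$ by \eqref{eq:err}.

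It follows that $\frac{d}{dt}v_i^3=3v_i^2\dot v_i$ is integrable on $[0,\infty)$, so $v_i$ has a limit. This limit is zero because $v_i^2$ is integrable. Thus every $z_i(t)$ tends to $r$. Since $|r-\amax|<1/4$, all the $z_i(t)$ round to $\amax$ for all sufficiently large $t$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:cut}}
Adding all rows of $(J+k\cL)y=f$ gives $y_l=1_N^Tf$. The claim is unchanged when $(y,f)$ is replaced by $(-y,-f)$, so we may assume $y_l\ge0$. Then $k(\cL y)_i\le f_i\le|f|_\infty$ for every $i$.

Relabel the agents so that $y_1\ge\dots\ge y_N$, still writing $l$ for the leader. For $1\le m<N$, add the first $m$ entries of $\cL y$. Edges inside $\{1,\dots,m\}$ cancel. Each edge $\{i,j\}$ with $i\le m<j$ contributes $y_i-y_j\ge y_m-y_{m+1}\ge0$, and there is at least one such edge because $\mathcal G$ is connected. Therefore
\begin{align*}
y_m-y_{m+1}\le\sum_{i=1}^m(\cL y)_i\le\frac mk|f|_\infty.
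\end{align*}
Summing over $m$ gives, for every $i$,
\begin{align*}
|y_i-y_l|\le y_1-y_N\le\frac{N(N-1)}{2k}|f|_\infty,
\end{align*}
which is \eqref{eq:cut}.\hfill$\square$

\subsection{Explicit Constants for Remark \ref{rem:explicit}}
This supplement uses the strict Lyapunov function of \cite{source}, adapted to the original coordinates. Let $N\ge2$, let $\lambda_2$ be the smallest positive eigenvalue of $\cL$, and set
\begin{align*}
\sigma:=\gamma\lambda_2,\quad b:=4\amax^2+1,\quad
\phi:=2\amax^2+\frac{b^2}{\sigma}+\frac\sigma2.
\end{align*}
In Appendix A, add a multiple of $1_N$ to $\mu^*$ so that $1_N^Tw(0)=0$. By \eqref{eq:err}, $1_N^Tw$ stays zero, so $\gamma w^T\cL w\ge\sigma|w|^2$. Also $|d|\le b|v|$ by \eqref{eq:F}. Thus $U:=\frac12(|w|^2+|v+w|^2)$ satisfies
\begin{align*}
\dot U&=-v^Td-w^Td-\gamma w^T\cL w\\
&\le b|v||w|-\sigma|w|^2\le\frac{b^2}{2\sigma}|v|^2-\frac\sigma2|w|^2.
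\end{align*}
Let $W:=\phi V+U$. With \eqref{eq:energy} and $0\le U\le3V$, we obtain $\dot W\le-\sigma V$ and $\phi V\le W\le(\phi+3)V$. Since $\phi\ge\sqrt2\,b>3$, the error $\eta:=(v,w)$ obeys
\begin{align*}
|\eta(t)|\le\sqrt2\,|\eta(0)|e^{-\beta t},\qquad\beta:=\frac{\sigma}{2\phi+6}.
\end{align*}
This $\beta$ is the rate in \cite[Theorem 1]{source}. As $|v|\le1/4$ forces $u_i=\amax$ for all $i$, we may take
\begin{align*}
T_1=\beta^{-1}\ln\max\{1,4\sqrt2\,|\eta(0)|\}.
\end{align*}

Finally, \eqref{eq:energy} gives $|u_i|\le\bar u:=\amax+|\eta(0)|+\frac12$. Hence $|\dot x|_\infty\le1+\alpha|x|_\infty$ almost everywhere, where $\alpha:=1+2N\bar u^3$. By Gronwall's inequality, $|x(t)|_\infty\le(|x(0)|_\infty+T_1)e^{\alpha T_1}$ on $[0,T_1]$. Together with $|x^*|_\infty\le N+1/8$, this bounds the constant \eqref{eq:c} explicitly.

\end{document}
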